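# Optimal Precision and Dimension for Ontology Reconstruction by Hierarchical Attention

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Medical ontologies arrange concepts in a multi-level directed acyclic graph (DAG). Hierarchical Attention Propagation (HAP) embeds such a DAG through a bottom-up and a top-down round of attention. Zhang, King, Avidan and Chen proved that any one HAP embedding determines the whole DAG, assuming injective updates and exact arithmetic. We remove both assumptions and determine what reconstruction costs. For DAGs with at most $n$ concepts and $m$ edges, embeddings of dimension $d$, and bounded bottom-up attention scores, the optimal precision is

$$\Theta\!\left(\frac{m\log(n^2/m)}{\min\{d,\sqrt m\}}\right)$$

bits per coordinate. The upper bound holds at every depth, uses HAP's own architecture, and tolerates adversarial errors after every update. For unrestricted scores we obtain the optimal bounds $\Theta(n^2/\min\{d,n\})$ for all ontologies and $\Theta(n\log n/\min\{d,n\})$ for trees. We also show that one hidden neuron attains the optimum in dimension one, and that exact reconstruction holds for almost every choice of HAP's parameters.

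## KEYWORDS

attention mechanism, ontology embedding, expressive power, finite precision

## 1 INTRODUCTION

Healthcare prediction models often draw domain knowledge from ontologies such as ICD and CCS. A model usually sees the ontology only through vectors attached to its concepts, so it matters how much of the hierarchy these vectors can retain.

Zhang et al. [18] introduced HAP for this purpose. Their main theorem says that if all attention updates are injective, then the final embedding of any concept determines the ontology. They support the hypothesis by constructing a score function for which one update is injective on distinct rational inputs.

This guarantee leaves two questions open. First, an update generally has irrational outputs, so the construction cannot be iterated without inserting a further network between levels. Second, the argument distinguishes real numbers without bounding the distance between them. It does not say whether reconstruction survives rounding, or how the embedding dimension helps.

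In this paper, we answer both questions. Counting shows that dimension times precision must be at least the description length of the ontology. An encoder with unrestricted updates meets this bound by writing down the edge list. HAP can only form convex combinations, and it scores each child without seeing its siblings. We prove that HAP nevertheless meets the counting bound, up to a constant factor, in every dimension up to $\sqrt m$. With bounded scores, further dimensions give no asymptotic gain (Theorem 2). For trees, unbounded scores lower the best precision from order $\sqrt n\log n$ to order $\log n$ (Theorem 5). Finally, a one-neuron construction (Theorem 6) yields the conclusion of [18] for almost all parameters, with no injectivity hypothesis (Corollary 7).

## 2 PRELIMINARIES

### 2.1 Notations

The concepts are $[n]=\{1,\dots,n\}$. A *knowledge DAG* $G$ has a nonempty subset of $[n]$ as its nodes, arranged in levels. Level 1 is a single root, every edge goes from one level to the next, and every other node has a parent. Two DAGs are equal if they have the same nodes and edges. We write $C(v)$ and $P(v)$ for the children and parents of $v$, excluding $v$. The knowledge DAG formed by $v$ and its descendants is $G_v$.

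Let $\mathcal D(n,m)$ be the family of knowledge DAGs with at most $m$ edges, and $\mathcal T(n)\subseteq\mathcal D(n,n-1)$ the family of trees. Both are *closed*: they contain all one-node DAGs, and contain every $G_v$ whenever they contain $G$. Knowledge DAGs are bipartite, so $m=\lfloor n^2/4\rfloor$ gives all of them. Throughout,

$$n-1\le m\le n^2/4,\qquad \lambda=\log(n^2/m)\ge 2,\qquad t=\lceil\sqrt m\,\rceil .$$

Counting edge sets gives $\log|\mathcal D(n,m)|=O(m\lambda)$. Here $\log$ has base 2, $\|\cdot\|$ is the maximum norm, and $n$ is sufficiently large in asymptotic statements.

### 2.2 HAP for ontology reconstruction

A *model* of dimension $d$ consists of basic embeddings $\mathbf e_1,\dots,\mathbf e_n\in[-1,1]^d$ and two score functions $f_\uparrow,f_\downarrow$. For a vector $\mathbf x$ and a list $Y$, put

$$\operatorname{Att}_f(\mathbf x;Y)=\frac{e^{f(\mathbf x,\mathbf x)}\mathbf x+\sum_{\mathbf y\in Y}e^{f(\mathbf x,\mathbf y)}\mathbf y}{e^{f(\mathbf x,\mathbf x)}+\sum_{\mathbf y\in Y}e^{f(\mathbf x,\mathbf y)}}.$$

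HAP computes $\mathbf g_v$ from the bottom up, and then the final embeddings $\mathbf h_v$ from the top down:

$$\mathbf g_v=\operatorname{Att}_{f_\uparrow}\big(\mathbf e_v;(\mathbf g_j)_{j\in C(v)}\big),\qquad \mathbf h_v=\operatorname{Att}_{f_\downarrow}\big(\mathbf g_v;(\mathbf h_u)_{u\in P(v)}\big).\tag{1}$$

In [18], each score is a two-layer network

$$f(\mathbf x,\mathbf y)=\mathbf u^\top\tanh\big(\mathbf W\operatorname{concat}(\mathbf x,\mathbf y)+\mathbf b\big).\tag{2}$$

A *$\delta$-run* evaluates (1) while adding an arbitrary error of norm at most $\delta$ to the result of every update. A model *reconstructs a family $\mathcal F$ with $p$ bits* if one decoder maps $\mathbf h_v$ to $(G,v)$ for every $G\in\mathcal F$, every node $v$, and every $2^{-p}$-run. This covers rounding all computed embeddings to $p$ fractional bits. Neither the model nor the decoder depends on $G$.

Let $p(\mathcal F,d)$ be the least such integer $p\ge0$ over models with arbitrary score functions. Let $p_B(\mathcal F,d)$ be the least when $|f_\uparrow|\le B$ on $[-1,1]^{2d}$. The top-down score is unrestricted in both.

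We use four standard facts.

- Networks (2) approximate every continuous function uniformly on a compact set [6].
- A nonzero polynomial of degree at most $k$ vanishes on at most a fraction $k/N$ of $[N]^n$ (Schwartz–Zippel [13]).
- A nonzero real analytic function on a Euclidean space vanishes only on a null set [9].
- $\operatorname{lcm}(1,\dots,k)=2^{O(k)}$ (Chebyshev).

## 3 METHODOLOGY

We first design attention weights as if a parent could see the entire sub-DAG of each child. Lemma 3 will show that a real model can implement them.

**Path factors.** Let $\mathcal F$ be closed. Choose a *factor* $c(u,H)>0$ for every $H\in\mathcal F$ and every concept $u\notin H$. Give the edge $(u,v)$ of $G$ the factor $c(u,G_v)$. Define $x_G(v)$ as the sum, over paths from the root $r$ to $v$, of the product of their factors. Thus $x_G(r)=1$, and $x_G(v)=0$ for $v\notin G$. Put

$$Z_G=\sum_v x_G(v),\qquad \pi_G=x_G/Z_G\in\mathbb R^n,\qquad w(u,H)=c(u,H)Z_H .$$

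Splitting paths at their first edge gives

$$\pi_G=\frac{\mathbf 1_r+\sum_{j\in C(r)}w(r,G_j)\,\pi_{G_j}}{1+\sum_{j\in C(r)}w(r,G_j)},\tag{3}$$

where $\mathbf 1_r$ is the $r$th unit vector and the denominator equals $Z_G$. This is an attention update with self-score $0$ and child scores $\ln w$.

**Factors at three scales.** For $\mathcal F=\mathcal D(n,m)$ we combine three ingredients.

The first will distinguish roots by divisibility. Define recursively

$$b(H)=3\cdot2^{-\lfloor\log Z^0_H\rfloor},$$

where a superscript $0$ denotes a quantity computed with the factors $c(u,H)=b(H)$. The recursion is valid because $Z_H^0$ uses $b$ only on smaller DAGs. Let $Q$ be the least power of two with $Q\ge(1+6n/t)^t$.

The second will detect small changes in a child set. Greedily color the subsets of $[n]$ with colors $1,\dots,K$, where $K=\lceil(en/t)^{2t}\rceil$, so that distinct sets differing in at most $2t$ elements get different colors. This is possible because $\sum_{i\le2t}\binom ni\le\big(\sum_{i\le t}\binom ni\big)^2\le K$. Let $\chi(H)$ be the color of the child set of the root of $H$.

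The third will detect changes that affect many nodes. Let the numbers $\xi(u,H)$ be independent and uniform in $[0,1]$. With $\varepsilon=1/(3000n^3Q^2K)$, set

$$s(H)=b(H)\big(1+\varepsilon\chi(H)\big),\qquad c(u,H)=s(H)\big(1+\varepsilon^2\xi(u,H)\big).\tag{4}$$

A deep node may have negligible weight in the root embedding. However, changing it changes the sub-DAG, and hence the random factor, of each of its many ancestors. This is why our bounds do not depend on depth.

## 4 THEORETICAL ANALYSIS

We begin with the limits on every model and then show that they are attained.

**Proposition 1.** *For every $d\ge1$ and fixed $B$:*

*(a) $p(\mathcal D(n,m),d)=\Omega(m\lambda/d+\sqrt m)$ and $p(\mathcal T(n),d)=\Omega(n\log n/\min\{d,n\})$.*

*(b) $p_B(\mathcal D(n,m),d)=\Omega(\sqrt m\,\lambda)$ and $p_B(\mathcal T(n),d)=\Omega(\sqrt n\log n)$, with constants depending on $B$.*

*Proof.* Suppose a model reconstructs the family with $p$ bits, and let $\delta=2^{-p}$. Exact root embeddings of distinct DAGs are more than $2\delta$ apart, since otherwise errors in the root's top-down update could make them equal.

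Suppose $M$ of these embeddings lie within $\delta/2$ of $S\cap[-1,1]^d$, for a linear subspace $S$ of dimension at most $k$. Their nearest points in this set are more than $\delta$ apart. Comparing volumes of norm balls in $S$ gives $M\le(1+2/\delta)^k$, so

$$p\ge(\log M)/k-2.\tag{5}$$

A *core* of size $a$ has a fixed root, $a$ fixed children of the root, and $a$ fixed candidate leaves. It is specified by a set of edges from the children to the candidates. Unused candidates are dropped.

(a) Take $a=\lfloor\sqrt m/2\rfloor$. All $2^{a^2}$ cores belong to $\mathcal D(n,m)$, and their embeddings lie in the span of $2a+1$ basic embeddings. By (5), $p=\Omega(\sqrt m)$.

Next take $a=\lfloor n/8\rfloor$ and choose exactly $\lfloor m/100\rfloor$ of the $a^2\ge n^2/100$ optional edges. There are at least $2^{\lfloor m/100\rfloor\lambda}$ such *large cores*. For trees, instead give each candidate exactly one parent, which yields $a^a$ large cores. Applying (5) with $k=\min\{d,n\}$ finishes (a).

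(b) For trees, put $m=n-1$. If $\lambda$ is below a constant depending on $B$, then (a) suffices. Otherwise

$$q:=\lfloor n/(2t)\rfloor-1\ge 2^{\lambda/2}/4-2\ge e^{2B}2^{\lambda/4}.$$

Place a fixed chain $v_1\to\dots\to v_t$ above a large core, and give each $v_i$ its own $q$ fixed leaves. This adds at most $n/2$ nodes and $n/2$ edges, so the result stays in the family.

At $v_i$, the relative weights of $\mathbf e_{v_i}$ and the $q$ leaves do not depend on the core. These inputs therefore combine into a fixed vector $\mathbf y_i$. The remaining child has weight at most $e^{2B}/q\le2^{-\lambda/4}$. Hence the root embedding is within $2\cdot2^{-t\lambda/4}$ of the convex hull of $\mathbf y_1,\dots,\mathbf y_t$. Either $p>t\lambda/4-2$, or (5) applies with $k=t$ and $\log M=\Omega(m\lambda)$. Both alternatives give $p=\Omega(\sqrt m\,\lambda)$. ∎

Our main result matches these limits.

**Theorem 2.** *For every $d\ge1$, a model with scores of the form (2) and $|f_\uparrow|\le2$ on $[-1,1]^{2d}$ reconstructs $\mathcal D(n,m)$ with $O(m\lambda/\min\{d,\sqrt m\})$ bits. Consequently, for every fixed $B\ge2$,*

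$$p_B(\mathcal D(n,m),d)=\Theta\!\left(\frac{m\log(n^2/m)}{\min\{d,\sqrt m\}}\right).$$

*The same formula holds for $p(\mathcal D(n,m),d)$ if $d\le\sqrt m$ or $m=\Omega(n^2)$. In particular, over all score functions, the optimal precision for the family of all knowledge DAGs is $\Theta(n^2/\min\{d,n\})$.*

*Proof.* The lower bounds follow from Proposition 1. For the upper bound, apply Lemma 3 below to the factors given by Lemma 4. ∎

The first lemma turns well-separated vectors $\pi_G$ into a model of any dimension.

**Lemma 3.** *Let $\mathcal F$ be closed, $W\ge1$ and $0<\gamma\le1$. Suppose the factors satisfy $w\le W$ and $\|\pi_G-\pi_{G'}\|\ge\gamma$ for all distinct $G,G'\in\mathcal F$. Then for every $d$, a model with scores of the form (2) reconstructs $\mathcal F$ with*

$$O\big(\log(nW/\gamma)+(\log|\mathcal F|)/d\big)$$

*bits. If $1\le w\le7$, we can take $|f_\uparrow|\le2$ on $[-1,1]^{2d}$.*

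*Proof.* Set

$$\theta=(2n^2|\mathcal F|^2)^{-1/d},\quad \Delta=\theta\gamma,\quad \tau=\frac{\Delta}{32n},\quad \Delta'=\frac{\theta\tau}{2n^2W},\quad \delta=\frac{\Delta'}{20n}.$$

*Top-down coefficients.* Define $\rho_{G,r}=\pi_G$ at the root, and elsewhere

$$\rho_{G,v}=\frac{\tau\,\pi_{G_v}+\sum_{u\in P(v)}\rho_{G,u}}{\tau+|P(v)|}.\tag{6}$$

Induction on the level gives $\|\rho_{G,v}-\pi_G\|_1\le2n\tau=\Delta/16$.

Let $u\ne v$ be nodes of $G$, named so that $u$ is not an ancestor of $v$. Consider the linear functional

$$L(z)=Z_{G_u}\,z(u)-\sum_{a\in P(u)}w(a,G_u)\,z(a).$$

We have $L(\pi_{G_u})=1$. Splitting paths to $u$ at their last edge gives $L(\pi_{G_a})=0$ for every node $a\ne u$. By (6), $L(\rho_{G,v})=0$ and $L(\rho_{G,u})=\tau/(\tau+|P(u)|)\ge\tau/n$. The absolute coefficients of $L$ sum to at most $2nW$, so

$$\|\rho_{G,u}-\rho_{G,v}\|\ge\tau/(2n^2W).$$

*Basic embeddings.* Draw $E$ uniformly from $[-1,1]^{d\times n}$. For a fixed $z\ne0$, condition on all columns except one that multiplies a largest entry of $z$. This shows $\Pr(\|Ez\|<\theta\|z\|)\le\theta^d$. There are at most $n^2|\mathcal F|^2$ differences $\pi_G-\pi_{G'}$ and $\rho_{G,u}-\rho_{G,v}$, up to sign. So some $E$ satisfies $\|Ez\|\ge\theta\|z\|$ for all of them. Take its columns as the basic embeddings.

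The points $E\pi_G$ are then $\Delta$-separated, and they include the $\mathbf e_u$. Each $E\rho_{G,v}$ is within $\Delta/16$ of $E\pi_G$. Therefore the points $E\rho_{G,v}$, over all pairs $(G,v)$, are $\Delta'$-separated.

*Scores.* The closed balls of radius $\Delta/4$ around the points $(\mathbf e_u,\mathbf e_u)$ and $(\mathbf e_u,E\pi_H)$, for $u\notin H$, are disjoint. Choose a continuous $F_\uparrow$ equal to $0$ on the former balls and to $\ln w(u,H)$ on the latter. If $1\le w\le7$, choose it with values in $[0,\ln7]$. Put

$$F_\downarrow(\mathbf x,\mathbf y)=(\ln\tau)\max\{0,\,1-2\|\mathbf x-\mathbf y\|/\Delta\}.$$

Let $f_\uparrow,f_\downarrow$ be networks (2) within $\delta$ of these functions on $[-2,2]^{2d}$. Since $\ln7+\delta<2$, the last assertion of the lemma holds.

*Errors.* We compare a $\delta$-run with the ideal values $E\pi_{G_v}$ for $\mathbf g_v$ and $E\rho_{G,v}$ for $\mathbf h_v$. Suppose the inputs of an update have error at most $\Delta/16$. In a bottom-up update, every scored pair lies in its prescribed ball. In a top-down update at a non-root node, $G_v\ne G$, so $\|\mathbf g_v-\mathbf h_u\|\ge\Delta-3\Delta/16>\Delta/2$ for each parent $u$.

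In both cases, all scores are within $\delta$ of those that produce (3) or (6). The normalized weights thus change by at most $e^{2\delta}-1\le3\delta$ in $\ell_1$ norm. The ideal inputs lie in $[-1,1]^d$, so the output error exceeds the largest input error by at most $4\delta$.

A chain of dependent updates has length at most $2n$. By induction, every error is at most $8n\delta=0.4\Delta'\le\Delta/16$. The nearest ideal point to $\mathbf h_v$ therefore identifies $(G,v)$, and $\log(1/\delta)$ has the claimed order. ∎

The second lemma is the central step.

**Lemma 4.** *For $\mathcal F=\mathcal D(n,m)$, some choice of $\xi$ in (4) gives $3\le w\le7$ and $\|\pi_G-\pi_{G'}\|\ge2^{-O(\sqrt m\,\lambda)}$ for all distinct $G,G'\in\mathcal F$.*

*Proof.* We prove separation by

$$\gamma=\frac{\varepsilon^2|\mathcal F|^{-2/t}}{1400\,n^3Q}.$$

Since $n/t\le2^{\lambda/2}$ and $t\ge\sqrt{n-1}$, each of $\log n$, $\log Q$, $\log K$ and $(\log|\mathcal F|)/t$ is $O(\sqrt m\,\lambda)$. So is $\log(1/\gamma)$.

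*Basic estimates.* We have $3\le b(H)Z_H^0<6$, and hence $Z^0_{G_v}\le1+6|C(v)|\le6n$. The nodes of a path have disjoint child sets. By the AM–GM inequality, the product of $Z^0_{G_v}$ over at most $t$ of them is at most $Q$. Therefore:

> $(*)$ The product of the factors $b$ along a path from the root to level $\ell\le t+1$ is a positive integer multiple of $3^{\ell-1}/Q$.

Put $\eta=3\varepsilon K=1/(1000n^3Q^2)$. Then $b\le c\le(1+\eta)b$ and $(1+\eta)^n\le1+2n\eta$. It follows that

$$3\le w\le7,\qquad Z_G\le7n,\qquad 0\le x_G(v)-x_G^0(v)\le12n^2\eta .$$

Fix $G\ne G'$ with roots $r,r'$, and define

$$M(v)=x_{G'}(v)-x_G(v)\,x_{G'}(r)=Z_GZ_{G'}\big(\pi_G(r)\pi_{G'}(v)-\pi_G(v)\pi_{G'}(r)\big).$$

The estimates above give

$$|M(v)|\le49n^2\|\pi_G-\pi_{G'}\|,\tag{7}$$

$$|M(v)-M^0(v)|\le12n^2\eta(1+14n)<1/(2Q^2).\tag{8}$$

Call an edge $(u,v)$ of $G$ *fresh* unless it is also an edge of $G'$ and $G_v=G'_v$. Call a node fresh if a fresh edge enters it. Define fresh edges and nodes of $G'$ symmetrically.

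*Case 1: one of the DAGs, say $G$, has at least $t$ fresh nodes in its first $t+1$ levels.* List $t$ of them as $v_1,\dots,v_t$ in order of level, and choose fresh edges $(u_i,v_i)$. The variables $\xi_i=\xi(u_i,G_{v_i})$ are distinct, and none is used in $G'$. Condition on all other variables, which fixes $x_{G'}$.

Suppose $\|\pi_G-\pi_{G'}\|<\gamma$. Then $x_{G'}(r)\ge\pi_{G'}(r)\ge1/(14n)$. By (7), each $x_G(v_i)$ must lie in a fixed interval of length at most $1372n^3\gamma$.

Now $x_G(v_i)$ depends only on $\xi_1,\dots,\xi_i$. It is affine in $\xi_i$, with slope $\varepsilon^2s(G_{v_i})x_G(u_i)$, which is at least $\varepsilon^2/Q$ by $(*)$. Revealing the variables in order gives

$$\Pr\big(\|\pi_G-\pi_{G'}\|<\gamma\big)\le\big(1372n^3Q\gamma/\varepsilon^2\big)^t<|\mathcal F|^{-2}.$$

By a union bound, one choice of $\xi$ separates all pairs in Case 1.

We show that all other pairs are separated for every $\xi$. If $(u,v)$ is fresh, so is every edge entering $u$. Otherwise we would have $G_u=G'_u$, and $(u,v)$ would not be fresh. A fresh node at level $t+1$ or deeper would thus give fresh nodes at all levels $2,\dots,t+1$. So outside Case 1, **each DAG has fewer than $t$ fresh nodes, all in its first $t$ levels.**

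*Case 2: $r\ne r'$.* The node $r'$ is either absent from $G$ or fresh in $G$, because it has no parent in $G'$. By $(*)$, $Qx_G^0(r')$ is a multiple of 3. Likewise, so is $Qx^0_{G'}(r)$. Hence

$$Q^2M^0(r')=Q^2-Qx_G^0(r')\cdot Qx_{G'}^0(r)$$

is an integer not divisible by 3. By (8), $|M(r')|\ge1/(2Q^2)$.

*Case 3: $r=r'$, but the root's child sets differ.* By symmetry, let $v$ be a child of $r$ in $G$ only. Then $Qx_G^0(v)$ is 3 times a power of two. In $G'$, the node $v$ is either absent, or fresh and at level at least 3. By $(*)$, $Qx_{G'}^0(v)$ is a multiple of 9. So $QM^0(v)$ is a nonzero integer, and again $|M(v)|\ge1/(2Q^2)$.

*Case 4: the first two levels agree.* Let $\ell\ge2$ be maximal such that the DAGs have the same nodes and edges in their first $\ell$ levels. Some $u$ at level $\ell$ has different child sets in the two DAGs. Every element of their symmetric difference is fresh in one of the DAGs. Thus there are fewer than $2t$ such elements, and $\ell<t$. It follows that $\chi(G_u)\ne\chi(G'_u)$.

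Distinct values of $b$ differ by a factor of at least 2, and $\varepsilon K<1/3$. So distinct pairs $(b,\chi)$ give values of $s$ differing by a factor of at least $1+\varepsilon/2$. In particular, $s(G_u)\ne s(G'_u)$.

Among the non-root nodes in the first $\ell$ levels, choose $v$ of least level with $s(G_v)\ne s(G'_v)$, say $s(G_v)>s(G'_v)$. The paths to $v$ are the same in both DAGs, and their intermediate nodes have the same values of $s$. Therefore

$$\frac{x_G(v)}{x_{G'}(v)}\ge\frac{1+\varepsilon/2}{(1+\varepsilon^2)^n}\ge1+\frac\varepsilon4 .$$

By $(*)$, $x_{G'}(v)\ge1/Q$, so $|M(v)|\ge\varepsilon/(4Q)$.

In Cases 2–4 we have found a value of $|M|$ exceeding $49n^2\gamma$, and (7) completes the proof. ∎

The bound on the scores in Theorem 2 has a real effect. For trees, removing it makes every dimension up to $n$ useful.

**Theorem 5.** *For every $d\ge1$ and fixed $B\ge2$,*

$$p_B(\mathcal T(n),d)=\Theta\!\left(\frac{n\log n}{\min\{d,\sqrt n\}}\right),\qquad p(\mathcal T(n),d)=\Theta\!\left(\frac{n\log n}{\min\{d,n\}}\right).$$

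*Both bounds are attained by scores of the form (2).*

*Proof.* By Proposition 1 and Theorem 2, only the second upper bound remains. By Lemma 3, it suffices to find factors with $W$ and $1/\gamma$ polynomial in $n$.

Choose $\psi(u,j)\in[n^8]$ independently and uniformly for $u,j\in[n]$. Consider a set of $k\ge1$ triples $(j,u_j,u'_j)$ with distinct $j$ and $u_j\ne u'_j$, in which the $u_j,u'_j$ take at most $k/2$ values in total. Call the set *bad* if some real function $\Psi$ satisfies

$$\Psi(u_j)+\psi(u_j,j)=\Psi(u'_j)+\psi(u'_j,j)\quad\text{for all its triples.}\tag{9}$$

View the triples as edges $u_ju'_j$ of a multigraph. The differences $\psi(u_j,j)-\psi(u'_j,j)$ are independent. Under (9), those on a spanning forest determine the rest, of which there are at least $k/2$. So the set is bad with probability at most $n^{-4k}$. There are at most $n^{3k}$ sets of size $k$, and $\sum_{k\ge1}n^{-k}<1$. Fix $\psi$ with no bad set.

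Let $R=n^{10}$. For a tree $H$ with root $j$, put

$$A(u,H)=1+R\,|C(j)|+R^2\sum_{i\in C(j)}i+R^3\psi(u,j),\qquad c(u,H)=\exp\big(A(u,H)/R^4\big).$$

Summing $A$ along a path causes no carries in base $R$. Hence $1\le x_G(v)\le e$ for $v\in G$, which gives $Z_G\le en$ and $w\le e^2n$. In particular, (7) still holds.

If $r\ne r'$, then $x_G(r')x_{G'}(r)$ is either zero or at least $\exp(2R^{-4})$, so $|M(r')|\ge R^{-4}$. If $r=r'$ and $x_G(v)\ne x_{G'}(v)$, then $|M(v)|\ge R^{-4}$. It remains to rule out $x_G=x_{G'}$ for distinct trees with the same root.

In that event the trees have the same nodes, and the four digits of the path sum agree at each node. The lowest digit shows that levels agree. Let $\ell+1\ge3$ be the first level at which a parent changes. Form a triple $(j,u_j,u'_j)$ for each node $j$ of that level with different parents $u_j,u'_j$.

A node $u$ at level $\ell$ has the same parent in both trees. Subtracting that parent's digits shows that the two child sets of $u$ have equal size and equal sum. If these sets differ, $u$ must lose at least two children and gain at least two. Thus each parent appearing in a triple appears in at least four, so $k$ triples involve at most $k/2$ parents. The highest digit supplies a function $\Psi$ satisfying (9). We have found a bad set, a contradiction. ∎

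The networks supplied by Lemma 3 may be very wide. In dimension one, a single neuron is enough.

**Theorem 6.** *Let $\mathcal F$ be any nonempty family of knowledge DAGs on $[n]$. There are scalar basic embeddings and a number $\kappa$, all rational with $O(n+\log|\mathcal F|)$ bits, such that the model with*

$$f_\uparrow(x,y)=\tanh(x+\kappa y),\qquad f_\downarrow=0$$

*reconstructs $\mathcal F$ with $O(n+\log|\mathcal F|)$ bits. For $\mathcal D(n,m)$ and $\mathcal T(n)$, this order is optimal among all models of dimension one.*

*Proof.* Optimality follows from Proposition 1. For the construction, fix $(G,v)$ and put $D_u=1+|C(u)|$. For $z\in\mathbb R^n$ define

$$\mu_u=\frac{z_u+\sum_{j\in C(u)}\mu_j}{D_u}=\sum_kT_{uk}z_k,\qquad V_u=\frac{z_u^2+\sum_{j\in C(u)}\mu_j^2}{D_u}-\mu_u^2 .$$

Here $T_{uu}=1/D_u$, and $T_{uk}>0$ exactly when $k\in G_u$. Since $f_\downarrow=0$, an exact run has $h_v=\sum_u\beta_ug_u$, with convex weights that are positive exactly on $v$ and its ancestors. Put $\sigma_k=\sum_u\beta_uT_{uk}$. The root has positive weight, so $\sigma_k>0$ for all $k\in G$. Define the polynomials

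$$A_1=\sum_{k\in G}\sigma_kz_k,\qquad A_2=\sum_{k\in G}\sigma_kD_kV_k,\qquad A_4=\sum_{k\in G}\sigma_kD_kz_k^2V_k .$$

*These polynomials determine $(G,v)$.* The support of $A_1$ is the node set. For $u\ne k$, only the summand indexed by $u$ can contribute to the monomial $z_u^3z_k$ in $A_4$. The forms $\mu_j$ with $j\in C(u)$ do not involve $z_u$. So the coefficient is $-2\sigma_uT_{uk}$, which is nonzero exactly when $k$ is a descendant of $u$. Edges join consecutive levels, so they are precisely the covering pairs of this order. This determines $G$. The matrix $T$ is triangular and invertible, so $\sigma$ then determines $\beta$, and hence $v$.

*Their values are separated.* Let $n_\ell$ be the size of level $\ell$, and put $\Lambda=\prod_\ell\operatorname{lcm}(1,\dots,n_\ell+1)=2^{O(n)}$. A path visits each level at most once, so $\Lambda T_{uk}$ and $\Lambda\beta_u$ are integers. Hence each $\Lambda^4A_i$ has integer coefficients.

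Take $N=4n^2|\mathcal F|^2$. By Schwartz–Zippel and a union bound, some $z\in[N]^n$ gives distinct triples $(A_1(z),A_2(z),A_4(z))$ to all pairs $(G,v)$. Unequal entries differ by at least $2^{-O(n)}$, and all entries have absolute value at most $nN^4$.

*The model exposes these values.* Use the basic embeddings $\omega z_k$ and put $\kappa=\omega^5$, where $0<\omega\le1/(nN)$. Consider a $\kappa^2$-run. All its values lie in $[-2,2]$, where

$$\tanh(x+\kappa y)=\tanh x+\kappa y\operatorname{sech}^2x+O(\kappa^2).$$

A bottom-up update with query $x$ therefore returns

$$\text{mean}+\kappa\operatorname{sech}^2(x)\cdot\text{variance}+O(\kappa^2).$$

The mean and variance are those of its inputs, including $x$, and the implied constant is absolute. Induction gives $g_u=\mu_u(\omega z)+O(n\kappa)$, so the variance at $u$ is $V_u(\omega z)+O(n\kappa)$. A second induction gives

$$g_u=\mu_u(\omega z)+\kappa\sum_kT_{uk}D_k\operatorname{sech}^2(\omega z_k)V_k(\omega z)+O(n^2\kappa^2).$$

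The top-down errors add $O(n\kappa^2)$. Using $\operatorname{sech}^2x=1-x^2+O(x^4)$, we obtain

$$h_v=\omega A_1(z)+\omega^7A_2(z)-\omega^9A_4(z)+O(n^2N^6\omega^{10}).\tag{10}$$

Choose $\omega=2^{-C_0n}N^{-6}$ for a large absolute integer $C_0$. For two distinct pairs $(G,v)$, the first differing term in (10) then outweighs all later terms and both errors. Their sets of possible outputs are disjoint. Finally, $\log(1/\kappa^2)=O(n+\log|\mathcal F|)$. ∎

One successful parameter choice forces almost all choices to succeed, by the analyticity argument used in [3, 11].

**Corollary 7.** *Fix $n$, any dimension $d\ge1$, and any positive hidden widths in (2). For almost every choice of basic embeddings and network parameters, each exact HAP embedding $\mathbf h_v$ determines both $G$ and $v$ among all knowledge DAGs on $[n]$.*

*Proof.* For two distinct pairs $(G,v)$, the difference of the first output coordinates is a real analytic function of the parameters. It is nonzero at the model of Theorem 6 for the family of all knowledge DAGs, padded with zeros. Its zero set is therefore null, and there are finitely many pairs. ∎

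With more bits, the one-neuron model can also be made explicit and decoded efficiently.

**Corollary 8.** *An explicit model of the form in Theorem 6 reconstructs all knowledge DAGs on $[n]$ with $n^{O(1)}$ bits and a polynomial-time decoder.*

*Proof.* We use Kronecker substitution. Put $z_k=Y^{a_k}$, where $Y=2^{C_0n}$ and $a_k=\sum_{i=1}^4k^i(5n^4)^{i-1}$. Take $N=\max_kz_k$, and choose $\omega$ and $\kappa$ as before. The base-$5n^4$ digits of a sum of four exponents $a_k$ are the first four power sums of their indices. By Newton's identities, distinct monomials of degree four become distinct powers of $Y$.

Continued fractions recover a rational with denominator at most $U$ from any approximation with error below $1/(2U^2)$. With $U=2^{O(n)}$, this extracts $A_1(z)$, $A_2(z)$ and $A_4(z)$ in turn from (10). The absolute coefficients of $A_1$, and those of $A_4$, sum to at most $2n$. The same procedure therefore extracts these coefficients from the highest power of $Y$ downward, with error at most $2n/Y$ at each of polynomially many steps. They give $(G,v)$ as in Theorem 6. ∎

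## 5 RELATED WORK

The closest earlier result is the conditional reconstruction theorem of Zhang et al. [18]. The DAG encoders D-VAE [17] and DAGNN [14] have comparable guarantees, which also assume injective components and exact arithmetic.

For sum aggregation, Amir et al. [3] and Bravo et al. [4] showed that analytic networks with scalar features match the Weisfeiler–Leman test. Kojelis and Lutz [7] obtain rational weights uniformly in the graph size, assuming Schanuel's conjecture. Nikolaou et al. [11] proved almost-sure injectivity of transformer language models. Corollary 7 uses the same principle as [3, 11], and what is new there is the witness for HAP. Aamand et al. [1] simulate the Weisfeiler–Leman test with short randomized messages, which does not require one vector to distinguish all graphs simultaneously. Gokhale et al. [5] study the dimension needed to represent reachability in a given hierarchy by pairs of vectors.

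Loukas [8] proved communication lower bounds for distinguishing graphs by general message passing. The term $m\lambda/d$ is an information bound of this kind. Our dimension-independent bounds build on two known observations: attention stays in a convex hull [12], and bounded scores disperse over many inputs [15]. The resulting loss along a chain is a form of over-squashing [2].

The closest precedent for Lemma 4 is in distributed computing. Montealegre et al. [10] reconstruct graphs in the congested clique by combining error-correcting codes with random fingerprints, and obtain a square-root bandwidth bound. Our treatment of few and many changes follows that pattern, and coloring confusable sets goes back to Witsenhausen [16]. In their setting, every node sends a freely chosen message directly to the decoder. In HAP, all information must pass through nested convex combinations into one vector. The path factors, the divisibility argument and the propagation of freshness address this restriction.

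## 6 CONCLUSION

We have made the reconstruction guarantee for HAP unconditional and robust to errors in every update. With bounded bottom-up scores, we determined the optimal precision up to a constant factor for every number of edges and every dimension. With unrestricted scores, we did so for trees, for all knowledge DAGs, and for every edge budget when $d\le\sqrt m$.

Two questions remain. For unrestricted scores with $d>\sqrt m$ and $m=o(n^2)$, our bounds differ by a factor of $O(\log(n^2/m))$. In growing dimension, our optimal construction may need exponentially wide score networks and exhaustive decoding, and we do not know whether both can be made polynomial. Our results concern what HAP can represent, and we make no claim that training finds the optimal parameters.
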